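# A Sharp Mixing Threshold for the Censoring Times in Recursive Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the recursive kernel density estimator with Kaplan–Meier weights, and ask how far the hypothesis of i.i.d. censoring times can be weakened. The lifetimes are rapidly $\beta$-mixing, have bounded pair densities and are independent of the censoring times. The steps are asymptotic to $c/n$. We prove that a series condition on the $\beta$-mixing rate of the censoring times is necessary and sufficient to guarantee the usual strong uniform rate on an interior interval. For the rate $(\log n/n)^{2/5}$, the critical mixing exponent is $2/3$. When the series diverges, one censoring sequence defeats all bounded nondecreasing weight functions, even those chosen with knowledge of the density. In contrast, the non-recursive estimator and a recursion based on the hazard keep the rate with no mixing or stationarity of the censoring times, provided that a positive fraction of them lie beyond the interval.

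**Keywords:** Censored Data, Recursive Kernel Estimator, Lower Bound, Almost Sure Convergence, $\beta$-mixing

## 1. Introduction

Let $\{T_k,k\ge1\}$ be positive lifetimes with common distribution function $F$ and density $f$, and let $\{C_k,k\ge1\}$ be censoring times. Only $Y_k=\min(T_k,C_k)$ and $\delta_k=\mathbb 1_{\{T_k\le C_k\}}$ are recorded. Censoring times come from the organization of a study, so consecutive subjects often have nearly the same one. For a strictly stationary sequence $X$, extended to $\mathbb Z$, we measure dependence by

$$\beta_X(k)=\beta\big(\sigma(X_i,i\le0),\ \sigma(X_i,i\ge k)\big),$$

the total variation distance between the joint law of past and future and the product of their laws.

Kernel estimation under censoring was studied in [7, 8], and for mixing lifetimes in [6]. The stochastic approximation estimator of [13] was adapted to censored data by Slaoui [17]. Given steps $\gamma_k$ and bandwidths $h_k$, put $w_{nk}=\gamma_k\prod_{i=k+1}^n(1-\gamma_i)$ and $K_h=h^{-1}K(\cdot/h)$. For a weight function $\omega$, define

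$$f_n^\omega(t)=\sum_{k=1}^n w_{nk}\,\delta_k\,\omega(Y_k)\,K_{h_k}(t-Y_k).\tag{1}$$

Let $\bar G=1-G$ be the survival function of the censoring times, and let

$$\bar G_n(u)=\prod_{i:\,Y_{(i)}\le u}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big)$$

be its Kaplan–Meier estimator. The choices $\omega=1/\bar G_n$ and $\omega=1/\bar G$ give the estimator $\hat f_n$ and the pseudo-estimator $\tilde f_n$. For $\beta$-mixing lifetimes and i.i.d. censoring times, Mar, Diouf and Deme [12] state that $\hat f_n$ converges uniformly, almost surely, at the rate

$$r_n=\max\Big\{\sqrt{\frac{\log (n+1)}{nh_n}},\ h_n^2\Big\}.$$

One might expect their hypothesis on the censoring times to be superfluous. For independent lifetimes, Kaplan–Meier theory allows essentially any censoring pattern that is independent of them [9]. We show that this robustness is lost in (1), and we determine exactly how much mixing is needed to restore the rate.

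The obstruction comes from the changing bandwidth. A batch of subjects censored at nearly the same time leaves a step in the estimate, smoothed at the bandwidth of that batch. A jump in the weights should cancel this step. But the jump acts on all the other observations, including old ones whose kernels are too wide.

Limit theorems allowing dependent censoring times are known for non-recursive estimators [1, 11]. We know of no earlier lower bound of the present kind. The form of our series, and the use of long runs to show sharpness, go back to Berbee's strong law for bounded mixing sequences [4]. The estimator of Theorem 2.3 is a recursive form of the local linear hazard estimator of Nielsen and Tanggaard [15]; other recursive hazard estimators are studied in [2, 14].

## 2. Hypotheses and Main Results

Fix $\tau>0$ and a compact interval $I\subset(0,\tau)$ of positive length. Write $\|\cdot\|$ for the supremum norm on $I$. Recall that $v_n\in\mathcal{GS}(b)$ if $n(1-v_{n-1}/v_n)\to b$. Such a sequence is regularly varying with index $b$. The following hypotheses hold throughout.

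**M₁.** $(T_k)$ is strictly stationary, and $\beta_T(k)=O(k^{-\nu})$ for every $\nu$. The pairs $(T_1,T_{1+k})$, $k\ge1$, have uniformly bounded densities.

**M₂.** The nonnegative sequence $(C_k)$ is independent of $(T_k)$.

**K.** $K$ is a Lipschitz density supported in $[-1,1]$, with $\int uK(u)\,du=0$.

**D.** $f$ is twice continuously differentiable on $[0,\tau]$ and not identically zero on $I$, and $F(\tau)<1$.

**H.** $h_n\in\mathcal{GS}(-a)$ with $0<a<1$, and $h_n\le\operatorname{dist}(I,\{0,\tau\})$. The steps $\gamma_n\in(0,1]$ belong to $\mathcal{GS}(-1)$, and $n\gamma_n\to c\in(\varrho,\infty)$, where $\varrho=\min\{2a,(1-a)/2\}$.

Independent lifetimes satisfy M₁. Compared with [12], we add the bound on pair densities, work on an interior interval, and treat only steps of order $1/n$. No result of [12] is used.

Let $\varepsilon_n$ be a regularly varying sequence of negative index with $r_n=O(\varepsilon_n)$. The main case is $\varepsilon_n=r_n$. Let $B:\mathbb N\to[0,1]$ be nonincreasing with limit zero, and consider the series

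$$\sum_{n\ge1}\frac{B(\lceil n\varepsilon_n\rceil)}{n\varepsilon_n}.\tag{2}$$

Call $(C_k)$ *admissible* if it is strictly stationary, $\beta_C\le B$, and $\bar G(\tau)>0$. Let $\Omega_M$ be the set of nondecreasing functions from $[0,\tau]$ to $[0,M]$.

***Theorem 2.1.*** If (2) converges, then for every admissible sequence,
$$\|\hat f_n-f\|+\|\tilde f_n-f\|=O(\varepsilon_n)\quad a.s.$$

***Theorem 2.2.*** Suppose that (2) diverges.

(i) For every continuous $G$ with $\bar G(\tau)>0$ and $\int_If\,dG>0$, there is an admissible sequence with marginal law $G$ such that $\limsup_n\varepsilon_n^{-1}\|\hat f_n-f\|=\infty$ a.s.

(ii) There is an admissible sequence, with an absolutely continuous marginal law and no ties, such that for every $M$,
$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}\inf_{\omega\in\Omega_M}\|f_n^\omega-f\|=\infty\quad a.s.\tag{3}$$
For the same sequence, $\limsup_n\varepsilon_n^{-1}\|f_n^\dagger-f\|=\infty$ a.s. for every recursion
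$$f_n^\dagger(t)=(1-\gamma_n)f_{n-1}^\dagger(t)+\gamma_n\delta_nV_nK_{h_n}(t-Y_n),$$
whatever the real random weights $V_n$.

(iii) If $B(k)=k^{-\mu}$ with $0<\mu/(1+\mu)<\varrho$, the sequence of (ii) also satisfies, for every $M$ and every $z_n\to0$,
$$\mathbb P\Big(\inf_{\omega\in\Omega_M}\|f_n^\omega-f\|\le z_n\,n^{-\mu/(1+\mu)}\Big)\to0.$$

The infimum in (3) is taken after the data are drawn. It therefore covers every estimator of $\bar G$ that is a survival function and stays away from zero at $\tau$. Part (iii) shows that the loss occurs at all large sample sizes.

***Corollary 2.1.*** Let $h_n\asymp(\log n/n)^{1/5}$ and $B(k)=k^{-\mu}$, $\mu>0$. The bound $\|\hat f_n-f\|=O((\log n/n)^{2/5})$ holds a.s. for all admissible sequences if and only if $\mu>2/3$. For $\mu\le2/3$, the bound $O(n^{-\mu/(1+\mu)}(\log n)^s)$ holds a.s. for all of them if and only if $s>1/(1+\mu)$.

Other estimators avoid this loss. Put
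$$g_k(u)=\mathbb 1_{\{C_k>u\}},\qquad \Gamma_n=\frac1n\sum_{k\le n}g_k.$$
Let $\check f_n(t)=n^{-1}\sum_{k\le n}\delta_kK_{h_n}(t-Y_k)/\bar G_n(Y_k)$ be the non-recursive estimator. With $z(u)=(1,u-t)^{\mathsf T}$ and zero initial values, define

$$\begin{aligned}\mathbf a_n(t)&=(1-\gamma_n)\mathbf a_{n-1}(t)+\gamma_n\delta_nK_{h_n}(t-Y_n)z(Y_n),\\ \mathbf S_n(t)&=(1-\gamma_n)\mathbf S_{n-1}(t)+\gamma_n\int_0^{Y_n}K_{h_n}(t-u)z(u)z(u)^{\mathsf T}du.\end{aligned}$$

Let $\lambda_n(t)$ be the first coordinate of $\mathbf S_n(t)^{-1}\mathbf a_n(t)$, or zero if the matrix is singular. Set $f_n^*(t)=\lambda_n(t)\exp(-\int_0^t\lambda_n)$, or zero if the integral does not exist. This estimator stores five functions and no past observations.

***Theorem 2.3.*** Let $(C_k)$ be any sequence with $\liminf\Gamma_n(\tau)>0$ a.s. Then $\|\check f_n-f\|=O(r_n)$ a.s. If $c>\max\{3a,(1+a)/2\}$, then also $\|f_n^*-f\|=O(r_n)$ a.s.

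The proofs rest on one proposition and five lemmas. Define

$$m_n^\omega=\sum_{k\le n}w_{nk}\,K_{h_k}*(g_k\,\omega f).$$

The proposition is deterministic. It says that an isolated batch of $\ell$ censoring times costs at least order $\ell/n$, whichever $\omega\in\Omega_M$ is used.

***Proposition 2.1.*** Let $(C_k)$ be a fixed sequence for which $\Gamma_n(\tau)$ has a positive limit. Let $J$ be a compact interval in the interior of $I$ on which $f>0$. Fix $s\in(0,1)$ and put $d_n=(\log n)^{-3}$. Suppose that, along an infinite set of $n$, there are points $u_n\in J$ and index sets $\mathcal R_n\subset(sn,n]$ such that:

- $\theta_n=|\mathcal R_n|/n$ satisfies $\theta_n\to0$ and $\theta_n/r_n\to\infty$;
- $\max_{k\in\mathcal R_n}|C_k-u_n|=o(h_n)$;
- $|C_k-u_n|>4d_n$ for all other $k\le n$.

Then along this set, for every $M$, $\ \liminf\theta_n^{-1}\inf_{\omega\in\Omega_M}\|m_n^\omega-f\|>0$.

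***Lemma 2.1.*** For every $M$, $\sup_{\omega\in\Omega_M}\|f_n^\omega-m_n^\omega\|=O(r_n)$ a.s.

***Lemma 2.2.*** If $\liminf\Gamma_n(\tau)>0$ a.s., then $\sup_{[0,\tau]}|\bar G_n-\Gamma_n|=O(\sqrt{\log n/n})$ a.s. Consequently
$$\|\hat f_n-m_n^{1/\Gamma_n}\|=O(r_n)\quad a.s.\tag{4}$$

***Lemma 2.3.*** Let $\Delta_k=\sup_u|\Gamma_k(u)-\bar G(u)|$. For every bounded measurable $\varphi$ on $[0,\tau]$,
$$\Big\|\sum_{k\le n}w_{nk}K_{h_k}*\big((g_k-\bar G)\varphi\big)\Big\|\lesssim\|\varphi\|_\infty\Big(\Delta_n+\sum_{k<n}w_{n,k+1}\Delta_k\Big).$$

***Lemma 2.4.*** If (2) converges and $(C_k)$ is admissible, then $\Delta_n=O(\varepsilon_n)$ a.s.

The examples are built as follows. For $j\ge1$, put $\alpha_j=\{B(2^j)-B(2^{j+1})\}/2$. Independently for all $i\in\mathbb Z$ and $j\ge 1$, declare the integer interval $(i,i+2^j]$ *active*, at *level* $j$, with probability $\alpha_j2^{-j}$. The expected number of active intervals containing a given integer is $\sum\alpha_j\le1/2$. If $k$ lies in an active interval, its *owner* is the leftmost of the longest ones containing it.

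Attach independent uniform marks to all intervals and all integers. Let $C_k$ be any fixed function of the mark of $k$ and of the level and mark of its owner, if it has one. Finally, let $e_j$ be the smallest positive right endpoint of an active interval of level $j$, with $e_j=\infty$ if there is none. Call $j$ *clean* if $(e_j-2^j,e_j]$ meets no active interval of higher level.

***Lemma 2.5.*** The sequence $(C_k)$ is strictly stationary, and $\beta_C\le B$. If (2) diverges, there is a.s. an infinite set of clean levels along which, with $n=e_j$ and $\theta=2^j/n$,
$$\theta\to0,\qquad\theta/\varepsilon_n\to\infty,\qquad\log n\asymp j.$$

***Example.*** Suppose that subjects enter a study at regular times, and that the study closes at $\tau_0>\tau$. In order of entry, $C_k=\tau_0(1-k/n)$. The proofs of Lemmas 2.1 and 2.2 allow $C_k$ to depend on $n$. By (4) and by (5) below, for $t\in I$,
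$$\hat f_n(t)\to f(t)\,(1-t/\tau_0)^{c-1}\quad a.s.$$
So $\hat f_n$ is inconsistent in this design unless $c=1$. In particular it is inconsistent for the variance-minimizing choice $c=1-a$ of [13].

## 3. Proofs

By H, for every $\eta>0$ we have $\prod_{i=k+1}^n(1-\gamma_i)\lesssim(k/n)^{c-\eta}$. Moreover,

$$w_{nk}\lesssim\frac1n\Big(\frac kn\Big)^{c-1-\eta},\qquad nw_{nk}\sim c\Big(\frac kn\Big)^{c-1},\qquad\frac{h_k}{h_n}\sim\Big(\frac kn\Big)^{-a}.\tag{5}$$

The first bound holds for all $k\le n$. The equivalences hold uniformly on $sn\le k\le n$, for each $s>0$.

The sequence $r_n$ is regularly varying with index $-\varrho>-c$. Also $h_k^2\le r_k$ and $1/h_k\le kr_k^2/\log(k+1)$. Potter's bounds [5] therefore give, for some $\eta_0>0$,

$$\begin{gathered}1-\sum_kw_{nk}\lesssim r_n,\qquad\sum_kw_{nk}h_k^2\lesssim r_n,\qquad\sum_kw_{nk}\varepsilon_k\lesssim\varepsilon_n,\\ \log n\sum_k\frac{w_{nk}^2}{h_k}\lesssim r_n^2,\qquad\max_k\frac{w_{nk}}{h_k}\lesssim n^{-\eta_0}r_n.\end{gathered}\tag{6}$$

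Taylor's formula gives $\|K_{h_k}*f-f\|\lesssim h_k^2$.

Put $b_n=n\varepsilon_n$. This sequence has an index $\kappa\in[3/5,1)$, because $\varrho\le2/5$. Let $n_j=\min\{n:b_n\ge2^j\}$. Then $b_{n_j}\sim2^j$ and $n_{j+1}/n_j\to2^{1/\kappa}>2$. Grouping the terms with $n_j\le n<n_{j+1}$ shows that (2) converges if and only if

$$\sum_jn_j2^{-j}B(2^j)<\infty.\tag{7}$$

### 3.1. Proof of Lemma 2.1

Let $\varphi_1,\dots,\varphi_n$ be deterministic functions with $|\varphi_k|\le A_k$, where $\varphi_k$ vanishes outside a subset of $[0,\tau]$ of measure $l_k$. We claim that, for all $D,\eta>0$, outside an event of probability $O(n^{-D})$,

$$\Big|\sum_k\{\varphi_k(T_k)-\mathbb E\varphi_k(T_k)\}\Big|\lesssim\Big(\log n\sum_kA_k^2l_k\Big)^{1/2}+n^\eta\max_kA_k.\tag{8}$$

The $k$th term has variance $O(A_k^2l_k)$. By M₁, the covariance of terms $i\ne k$ is bounded in absolute value by a constant times
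$$A_iA_k\min\{l_il_k,\beta_T(|i-k|)\}\le A_iA_k\sqrt{l_il_k\,\beta_T(|i-k|)}.$$
Since $\sum\sqrt{\beta_T(k)}<\infty$, the sum over any block has variance $O(\sum A_k^2l_k)$, the last sum being over that block. Take blocks of length $q=\lceil n^{\eta/2}\rceil$. The joint law of the odd blocks is within $n\beta_T(q)=O(n^{-D})$ in total variation of the product of their laws, and the same holds for the even blocks. Bernstein's inequality gives (8).

Now condition on $(C_k)$, and note that $\delta_k=g_k(T_k)$ a.s. Since $\omega=\int_0^M\mathbb 1_{\{\omega>y\}}dy$, it suffices to treat the indicators of $[s,\tau]$ and $(s,\tau]$. Apply (8) with $A_k\lesssim w_{nk}/h_k$ and $l_k\le 2h_k$, for $(s,t)$ in a grid of mesh $n^{-3}$. By (6) and the Borel–Cantelli lemma, the error on the grid is $O(r_n)$.

Both $f_n^\omega$ and $m_n^\omega$ are monotone in $s$ and $O(n^2)$-Lipschitz in $t$, and $m_n^\omega$ is $O(n)$-Lipschitz in $s$. The bound therefore extends to all $(s,t)$. ∎

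### 3.2. Proof of Lemma 2.2

Condition on $(C_k)$, and put $\xi_n=\sqrt{\log n/n}$ and $\bar F=1-F$. The processes
$$R_n(u)=\frac1n\sum_k\mathbb 1_{\{Y_k>u\}},\qquad H_n(u)=\frac1n\sum_k\delta_k\mathbb 1_{\{Y_k\le u\}}$$
have means $\Gamma_n\bar F$ and $\int_0^u\Gamma_nf$. We have
$$R_n(u)-\Gamma_n(u)\bar F(u)=-\frac1n\sum_kg_k(u)\{\mathbb 1_{\{T_k\le u\}}-F(u)\},$$
and the vector $(g_k(u))_{k\le n}$ takes at most $n+1$ values. Hence (8), a grid and monotonicity show that both processes are within $O(\xi_n)$ of their means, uniformly on $[0,\tau]$, a.s.

The function $1/(\Gamma_n\bar F)$ is monotone and, for large $n$, uniformly bounded. Integration by parts gives
$$\Lambda_n(u):=\int_0^u\frac{dH_n(v)}{R_n(v-)}=\int_0^u\frac{\Gamma_nf}{\Gamma_n\bar F}+O(\xi_n)=-\log\bar F(u)+O(\xi_n).$$
Uncensored observations are a.s. not tied with any other observation, so the jumps of $\Lambda_n$ are $O(1/n)$. Thus the product-limit estimator $\bar F_n(u)=\prod_{v\le u}(1-\Lambda_n\{v\})$ equals $\bar F(u)+O(\xi_n)$.

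The identity $\bar F_n\bar G_n=R_n$ proves the first assertion. Since $1/\bar G_n$ eventually belongs to some $\Omega_M$, Lemma 2.1 gives (4). ∎

### 3.3. Proof of Lemma 2.3

Put $x_k=w_{nk}K_{h_k}(t-\cdot)$. Summation by parts gives
$$\sum_{k\le n}x_k(g_k-\bar G)=n(\Gamma_n-\bar G)x_n+\sum_{k<n}k(\Gamma_k-\bar G)(x_k-x_{k+1}).$$
By H,
$$w_{nk}=w_{n,k+1}\,\gamma_k(1-\gamma_{k+1})/\gamma_{k+1}=w_{n,k+1}(1+O(1/k)).$$
By H and K, $\int|K_{h_k}-K_{h_{k+1}}|=O(1/k)$. Hence $\int|x_k-x_{k+1}|\lesssim w_{n,k+1}/k$, while $n\int x_n=n\gamma_n$ is bounded. Multiplying by $\varphi$ and integrating completes the proof. ∎

### 3.4. Proof of Lemma 2.4

We use two tools. The first is maximal coupling ([3, 10]; see [16, Chapter 5]). There is a copy $(C'_k)_{k\ge1}$ of $(C_k)_{k\ge1}$, independent of $(C_k)_{k\le0}$, such that the last index $Z$ of disagreement (zero if there is none) satisfies $\mathbb P(Z\ge k)\le\beta_C(k)$ for all $k\ge1$.

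The second concerns independent random signed measures $\sigma_i$ of finite support. With $X_i(u)=\sigma_i((u,\infty))$ and total variation $|\sigma_i|$,

$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_\infty^2\le16\sum_i\mathbb E|\sigma_i|^2.\tag{9}$$

To prove this, symmetrize with random signs, at the cost of a factor $4$, and condition on the measures. Each $\sigma_i$ is an average of point masses of weight $\pm|\sigma_i|$, so Jensen's inequality reduces the problem to point masses. After sorting their locations, the supremum is at most a maximum of partial sums. Doob's inequality gives the other factor $4$.

Let $N$ be a power of two. Put $U_q=\sum_{k\le q}(g_k-\bar G)$ and $v(q)=1+\sum_{k\le q}B(k)$. Let $s_j$ be the $L^2$ norm of the supremum norm of a sum of $N/2^j$ independent copies of $U_{2^j}$. By (9), $s_0\le4\sqrt N$.

For $q=2^j$, the coupling represents $U_{2q}$ as $U+U'+X$. Here $U$ and $U'$ are independent copies of $U_q$, and $X$ is centered and comes from a measure of variation at most $2\min(Z,q)$. Since $\mathbb E\min(Z,q)^2\le2qv(q)$, inequality (9) gives
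$$s_{j+1}\le s_j+8\sqrt{Nv(2^j)}.$$
Also $v(2^j)\le1+\sum_{l\le j}2^lB(2^l)$. By the Cauchy–Schwarz inequality, for each $\eta>0$,

$$s_j^2+Nv(2^j)\lesssim N2^{\eta j}\Big(1+\sum_{l\le j}2^{(1-\eta)l}B(2^l)\Big).\tag{10}$$

For large $N$, choose $q=2^j$ with $q\le b_N<2q$, and cut $\{1,\dots,N\}$ into blocks of length $q$. Using the coupling, replace each block by a copy independent of the preceding blocks. Realize this copy as a function of the blocks up to that one and of a fresh uniform variable. The copies are then independent, and the expected number of changed terms is at most $Nv(q)/q$.

An incomplete block contributes at most $q$ to $n\Delta_n$. Markov's and Doob's inequalities therefore give
$$\mathbb P\Big(\max_{n\le N}n\Delta_n>3b_N\Big)\le\frac{Nv(q)}{qb_N}+\frac{s_j^2}{b_N^2}.$$

Take $\eta$ so small that $1+(\eta-2)\kappa<0$. The sum of $Nb_N^{\eta-2}$ over dyadic $N\ge n_l$ is then $O(n_l2^{(\eta-2)l})$. By (10), the sum of the above probabilities over dyadic $N$ is at most a constant times $1+\sum_ln_l2^{-l}B(2^l)$. This is finite by (7), and the Borel–Cantelli lemma concludes. ∎

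### 3.5. Proof of Lemma 2.5

Stationarity is clear. The past $(C_i)_{i\le0}$ and the future $(C_i)_{i\ge k}$ share only the variables attached to intervals that contain both $0$ and $k$. The expected number of active such intervals is at most $\sum_{2^j>k}\alpha_j\le B(k)/2$. Resampling these variables gives a copy of the future that is independent of the past and differs from the true future with probability at most $B(k)$. Thus $\beta_C\le B$.

The $e_j$ are independent geometric variables with parameters $\alpha_j2^{-j}$. Since $\mathbb P(e_j\le A2^j)\le A\alpha_j$ is summable for each $A$, we have $2^j/e_j\to0$ a.s.

The sequence $n_j2^{-j}$ grows geometrically, and $B(2^l)=2\sum_{j\ge l}\alpha_j$. So divergence in (7) implies $\sum_jn_j\alpha_j2^{-j}=\infty$. We can therefore choose $y_j\to0$ so slowly that $\sum_j\mathbb P(e_j\le y_jn_j)=\infty$. These independent events occur infinitely often.

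Fix $j_0$, and consider the first $j\ge j_0$ for which $e_j\le y_jn_j$. Given the levels up to $j$, the probability that $j$ is not clean is at most
$$\sum_{l>j}(2^l+2^j)\alpha_l2^{-l}\le B(2^{j_0}).$$
Letting $j_0\to\infty$ shows that a.s. infinitely many clean levels satisfy $e_j\le y_jn_j$. Along these levels $\log e_j\asymp j$, and regular variation gives $\theta/\varepsilon_{e_j}=2^j/b_{e_j}\to\infty$. ∎

### 3.6. Proof of Proposition 2.1

Write $\theta=\theta_n$. Suppose that, along a subsequence, some $\omega=\omega_n\in\Omega_M$ satisfies $\|m_n^\omega-f\|=o(\theta)$.

*Localization.* Choose $\eta>0$ small enough that $(1-\eta)(c-\eta)>\varrho$. By (5), the indices $k\le n^\eta$ have total weight $o(r_n)$. For the other indices, $h_k=o(d_n)$ uniformly. Put
$$\mathcal S_n=\{k\notin\mathcal R_n:\ n^\eta<k\le n,\ C_k>u_n\},\qquad p_n=\sum_{k\in\mathcal S_n}w_{nk}.$$
For $k\notin\mathcal R_n$, the function $g_k$ is constant within distance $4d_n$ of $u_n$. Hence, uniformly for $|t-u_n|\le3d_n$,

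$$f(t)=\sum_{k\in\mathcal S_n}w_{nk}K_{h_k}*(\omega f)(t)+\sum_{k\in\mathcal R_n}w_{nk}K_{h_k}*(g_k\omega f)(t)+o(\theta).\tag{11}$$

Since $\Gamma_n(\tau)$ has a positive limit, each range $(yn,2yn]$ with $0<y\le1/2$ contains a positive proportion of indices with $C_k>\tau$. These belong to $\mathcal S_n$, so by (5),

$$\liminf_n\sum_{k\in\mathcal S_n\cap(yn,2yn]}w_{nk}>0.\tag{12}$$

In particular, $p_n$ stays away from zero.

*The weights are nearly constant.* The second sum in (11) is $O(\theta)$. At $t=u_n-2d_n$, the first sum is at most $\omega(u_n-d_n)p_nf(t)+O(r_n)$. At $t=u_n+2d_n$, it is at least $\omega(u_n+d_n)p_nf(t)-O(r_n)$. It follows that
$$1-O(\theta)\le p_n\omega(u_n-d_n)\le p_n\omega(u_n+d_n)\le1+O(\theta).$$
Therefore the functions
$$\zeta_n(x)=\frac{p_n\,\omega(u_n+xh_n)-1}{\theta},\qquad|x|\le d_n/h_n,$$
are nondecreasing and uniformly bounded. Extend them to $\mathbb R$ by their endpoint values.

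*The limit equation.* Define measures with the densities
$$L_n=\frac1{p_n}\sum_{k\in\mathcal S_n}w_{nk}K_{h_k/h_n},\qquad P_n=\frac1\theta\sum_{k\in\mathcal R_n}w_{nk}K_{h_k/h_n}.$$
By (5), the $L_n$ form a tight family of probability measures. The $P_n$ are supported in a fixed compact set, and their masses stay away from zero and infinity.

Take $t=u_n+xh_n$ with $x$ fixed. The two sums in (11) equal, respectively,
$$f(t)+\theta f(u_n)\,(L_n*\zeta_n)(x)+o(\theta)\qquad\text{and}\qquad\frac{\theta f(u_n)}{p_n}\,P_n((x,\infty))+o(\theta).$$
Thus $L_n*\zeta_n(x)+p_n^{-1}P_n((x,\infty))\to0$ for every $x$, boundedly.

Pass to a subsequence along which $p_n\to p>0$, $L_n\to L$ and $P_n\to P$ weakly, and $\zeta_n\to\zeta$ almost everywhere (Helly's theorem). The convolutions then converge as distributions. Differentiating the limit identity gives

$$L*d\zeta=P/p.\tag{13}$$

Here $P$ is nonzero and has compact support, and $d\zeta$ is a nonnegative measure. So $d\zeta\ne0$, and (13) forces $L$ to have bounded support.

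On the other hand, $K$ gives positive mass to $[x_0,\infty)$ for some $x_0>0$. By (5) and (12), $L$ gives positive mass to $[x_0(3y)^{-a},\infty)$ for every $y\le1/2$. Letting $y\to0$ gives a contradiction. ∎

### 3.7. Proof of Theorem 2.1

By Lemma 2.4, $\Delta_n=O(\varepsilon_n)$. Lemma 2.3 with $\varphi=f/\bar G$, together with (6), gives
$$m_n^{1/\bar G}=\sum_kw_{nk}K_{h_k}*f+O(\varepsilon_n)=f+O(\varepsilon_n)$$
uniformly on $I$. Also $\|m_n^{1/\Gamma_n}-m_n^{1/\bar G}\|=O(\Delta_n)$. Lemma 2.1 and (4) complete the proof. ∎

### 3.8. Proof of Theorem 2.2 and Corollary 2.1

The sequences of Lemma 2.5 are mixing, hence ergodic, so $\Delta_n\to0$ a.s.

**(i)** Transform the marks so that they have law $G$. Let $C_k$ be the mark of its owner, or its own mark if it has no owner. This sequence is admissible, with marginal law $G$.

Choose a compact interval $J$ in the interior of $I$, of positive $G$-measure, on which $f>0$. The marks are independent of the active set. So, for infinitely many of the levels given by Lemma 2.5, the censoring times in $(e_j-2^j,e_j]$ share a value $u_0\in J$, which depends on $j$.

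Write $n'=e_j$, $n=n'-2^j$, $\theta=2^j/n'$, $g=\mathbb 1_{(-\infty,u_0)}$ and $m_n=m_n^{1/\Gamma_n}$. Then $\Gamma_{n'}=\Gamma_n+\theta(g-\Gamma_n)$. Between times $n$ and $n'$, the old weights are multiplied by $1-c\theta+o(\theta)$, and the new ones sum to $c\theta+o(\theta)$. Hence, uniformly on $I$,
$$\frac{m_{n'}-m_n}{\theta}=-c\,m_n-\sum_{k\le n}w_{nk}K_{h_k}*\frac{g_kf\,(g-\Gamma_n)}{\Gamma_n^2}+c\,K_{h_n}*\frac{gf}{\Gamma_n}+o(1).$$

By Lemma 2.3 and $\Delta_n\to0$, we may replace $g_k$ and $\Gamma_n$ by $\bar G$, with error $o(1)$. At $t=u_0+xh_n$, with $x\ge1$ fixed, the last convolution vanishes. By (5), the right side becomes
$$f(u_0)\Big\{1-c-\frac{\Psi(x)}{\bar G(u_0)}\Big\}+o(1),\qquad\Psi(x)=\int_0^1c\,y^{c-1}\int_{xy^a}^\infty K(v)\,dv\,dy.$$

Now $\Psi(1)>0$ and $\Psi(x)\to0$ as $x\to\infty$. Comparing $x=1$ with a large fixed $x$ gives $\|m_{n'}-m_n\|\gtrsim\theta$. By (4), at least one of $\|\hat f_n-f\|$ and $\|\hat f_{n'}-f\|$ is $\gtrsim\theta$. Since $\varepsilon_n\sim\varepsilon_{n'}=o(\theta)$, this proves (i).

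**(ii)** Choose $J=[x_*,x_*+3d]$ in the interior of $I$, with $d>0$ and $f>0$ on $J$. Let $\xi_k$ now denote the uniform mark of $k$. Set
$$C_k=\begin{cases}x_*+d/j+d\exp(-j^2)\,\xi_k,&\text{if the owner of $k$ has level }j,\\ \tau+1+\xi_k,&\text{if $k$ has no owner.}\end{cases}$$
This sequence is admissible, since $\bar G(\tau)\ge1/2$. Its marginal law is absolutely continuous, and it has no ties.

Along the levels given by Lemma 2.5, take $n=e_j$, $u_n=x_*+d/j$ and $\mathcal R_n=(n-2^j,n]$. The indices in $\mathcal R_n$ are exactly the $k\in[1,n]$ whose owner has level $j$. All other censoring times up to $n$ are at distance $\gtrsim j^{-2}$ from $u_n$. Since $j\asymp\log n$, this distance eventually exceeds $4d_n$, and $\exp(-j^2)=o(h_n)$. Proposition 2.1 and Lemma 2.1 give (3).

For $f_n^\dagger$, take $t=x_*+3d$. For large $j$, every $k\in\mathcal R_n$ satisfies $Y_k<t-h_k$. Hence
$$f_n^\dagger(t)=\{1-c\theta+o(\theta)\}\,f^\dagger_{n-2^j}(t).$$
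Since $f(t)>0$ and $\theta/\varepsilon_n\to\infty$, the two values cannot both be $f(t)+O(\varepsilon_n)$.

**(iii)** Here $\mu<1$, and $\alpha_j2^{-j}$ is a constant multiple of $2^{-j(1+\mu)}$. Fix $A,A'>1$ and $s\in(0,1)$. For large $n$, choose $j=j(n)$ with $A\le n\alpha_j2^{-j}<4A$, so that $2^j\asymp n^{1/(1+\mu)}$.

Let $\mathcal E_n$ be the event that $sn+2^j<e_j\le n$, that $j$ is clean, and that at most $A'$ active intervals of level $j$ meet $[1,n]$. Then
$$\limsup_n\mathbb P(\mathcal E_n^c)\le\exp(-A)+4As+4A/A'.\tag{14}$$

On $\mathcal E_n$, let $\mathcal R_n$ be the set of $k\in[1,n]$ whose owner has level $j$. Then $\mathcal R_n\subset(sn,n]$ and $\theta_n\asymp n^{-\mu/(1+\mu)}$, so $\theta_n/r_n\to\infty$. As in (ii), Proposition 2.1 applies along the set of $n$ for which $\mathcal E_n$ occurs, whenever that set is infinite.

Together with Lemma 2.1, this shows that a.s. $\mathcal E_n$ and the event in (iii) occur together only finitely often. The upper limit of the probability in (iii) is thus at most the right side of (14). This can be made arbitrarily small by choosing first $A$, then $s$ and $A'$.

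For Corollary 2.1, take $\varepsilon_n=(\log (n+1)/n)^{2/5}$. The series (2) converges exactly when $\mu>2/3$. For $\varepsilon_n=n^{-\mu/(1+\mu)}(\log (n+1))^s$, its terms are of order $n^{-1}(\log n)^{-s(1+\mu)}$. If $\mu\le2/3$ and $s\ge1/(1+\mu)$, then $r_n=O(\varepsilon_n)$ and the two theorems apply. Failure for smaller $s$ follows from failure at $s=1/(1+\mu)$. ∎

### 3.9. Proof of Theorem 2.3

The proofs of Lemma 2.1 and of (4) also apply with $w_{nk}$ replaced by $1/n$ and $h_k$ by $h_n$. In that case the censoring times cancel exactly:
$$m_n^{1/\Gamma_n}=K_{h_n}*\Big(\frac1n\sum_kg_k\,\frac f{\Gamma_n}\Big)=K_{h_n}*f.$$
This proves the assertion for $\check f_n$.

For $f_n^*$, condition on $(C_k)$ and let $0\le t\le\max I$. The hazard $\lambda=f/\bar F$ is twice continuously differentiable on $[0,\tau]$. For fixed $n$, replace $z(u)$ in all terms by $(1,(u-t)/h_n)^{\mathsf T}$. This does not change $\lambda_n(t)$. With $\mathbf b=(\lambda(t),h_n\lambda'(t))^{\mathsf T}$, Taylor's formula gives

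$$\mathbf a_n-\mathbf S_n\mathbf b=\sum_kw_{nk}\Big\{\delta_kK_{h_k}(t-Y_k)z(Y_k)-\int_0^{Y_k}K_{h_k}(t-u)z(u)\lambda(u)\,du\Big\}+O\Big(\sum_kw_{nk}h_k^2\Big(1+\frac{h_k}{h_n}\Big)\Big).$$

The remainder is $O(h_n^2)$, because $c>3a$. The two terms in braces have the same mean $\int_0^\tau K_{h_k}(t-u)z(u)g_k(u)f(u)\,du$, whatever the value of $C_k$.

Apply (8) to each term, coordinatewise. For the first, take $A_k\lesssim w_{nk}(1/h_k+1/h_n)$ and $l_k\le2h_k$. The second is constant in $T_k$ beyond $\tau$. After subtracting that constant, take $A_k\lesssim w_{nk}(1+h_k/h_n)$ and $l_k=\tau$. Since $c>(1+a)/2$, (5) gives in both cases
$$\sum_kA_k^2l_k\lesssim\frac1{nh_n},\qquad\max_kA_k\lesssim\frac{n^{-\eta}}{\sqrt{nh_n}}$$
for some $\eta>0$. All terms are Lipschitz in $t$, with constants polynomial in $n$. A grid argument therefore yields $\mathbf a_n-\mathbf S_n\mathbf b=O(r_n)$, uniformly in $t$, a.s.

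It remains to bound $\mathbf S_n$ from below. By Section 3.2, $\liminf R_n(\tau)>0$. So for some $s>0$ and all large $n$, at least $sn$ indices $k\in(sn,n]$ have $Y_k>\tau$. Each contributes to $\mathbf S_n$ at least a constant times
$$\frac1n\int_0^1K(-v)\begin{pmatrix}1\\ vh_k/h_n\end{pmatrix}\begin{pmatrix}1\\ vh_k/h_n\end{pmatrix}^{\mathsf T}dv.$$
These integrals are uniformly positive definite, since $K$ has positive mass on the negative half-line and $h_k\asymp h_n$. All other contributions are positive semidefinite.

Thus $\mathbf S_n^{-1}$ is eventually uniformly bounded, and $\lambda_n-\lambda=O(r_n)$ uniformly on $[0,\max I]$. The identity $f(t)=\lambda(t)\exp(-\int_0^t\lambda)$ completes the proof. ∎
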